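# The Message Space Needed to Decentralize Regular Constrained Maxima

Claude

*Autonomous unpublished manuscript*

## I. Introduction

**I.1.** Let $N\ge 2$ managers share $M\ge1$ primary commodities, one unit of each being available. Manager $n$ chooses a vector $x_n\ge0$ of $K_n\ge1$ activity levels. This yields the return $f_n(x_n)$ and uses the commodity vector $h_n(x_n)$. Both functions are twice continuously differentiable on $\mathbb R^{K_n}$, and only manager $n$ knows the *technology* $e_n=(f_n,h_n)$. The *economy* $e=(e_1,\dots,e_N)$ poses the problem

$$\text{maximize } f(x)=\sum_n f_n(x_n)\quad\text{subject to}\quad h(x)=\sum_n h_n(x_n)\le\mathbf 1,\quad x\ge0. \tag{1}$$

Here $\mathbf 1$ is a vector of ones, and a prime will denote transposition. Apart from a term free of $x$, the Lagrangian $f(x)+y'[\mathbf 1-h(x)]$ is the sum of the profits at prices $y$,

$$\ell_n(x_n)=f_n(x_n)-y'h_n(x_n). \tag{2}$$

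**I.2.** Three known results frame our question.

**A.** Suppose the $f_n$ are concave, the $h_n$ are convex, and multipliers exist. A maximum can then be verified by announcing $M$ prices and a division of the commodities, $NM$ numbers in all, which the managers check separately. For convex exchange economies, Hurwicz [2] and Mount and Reiter [3] proved that no suitably regular mechanism improves on the corresponding count.

**B.** Under increasing returns, Calsamiglia [4] proved that no suitably regular mechanism with finite-dimensional messages verifies *global* optimality.

**C.** Arrow and Hurwicz [1] obtained a positive *local* result without concavity. Every maximum satisfying their three regularity conditions gives a local saddle-point of

$$\phi_\eta(x,y)=f(x)+\sum_m y_m\bigl[1-(h(x)_m)^{1+\eta_m}\bigr] \tag{3}$$

once the $M$ exponents $\eta_m$ are suitably large. In Section III.3 of [1] they propose dividing the resulting game among the managers and $M$ custodians.

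**I.3. Decentralization.** Result C suggests that regular local maxima might be decentralized with few numbers beyond those in A. We determine exactly how many are needed by *tame* mechanisms. This class includes all mechanisms described by finite formulas in polynomials, real powers and exponentials.

In the model of [1], each manager has one activity. For $N>M$ the answer is then $(2N-1)M$. If each manager has at least $M$ activities, and every idle activity is strictly unprofitable, the answer is $NM+(N-1)M(M+1)/2$. In both cases it is optimal for all managers but one to disclose their entire second-order response to the commodities. We know of no earlier lower bound for regular local maxima that exceeds the count in A.

**I.4. Sources of the methods.** Exchanging agents between two economies that share a message is the classical argument of [2, 3]. Our optimal mechanism is of the "parameter transfer" type described in [5].

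The difficulty is that regularity consists of strict inequalities, so the classical argument gives nothing beyond $NM$ near any one regular economy. We pass instead to degenerate limits. Grigoriev [6] and Blanc et al. [7] likewise use the boundary of a set to bound the communication needed to recognize it. They treat deterministic and probabilistic two-party protocols that exchange values of polynomials. Our mechanisms have many parties, and their messages need only be checked, not computed. For a related bound in bits, on deterministic estimation of generalized matrix rank, see [8].

## II. The Size of the Message Space

**II.1.** Theorem 1 gives the exact dimension when every idle activity is strictly unprofitable and the managers have enough activities. Theorem 2 admits idle activities that just break even, as [1] does. These cost nothing when each manager has one activity, but otherwise they can make the dimension arbitrarily large. Theorem 3 drops tameness and counts bits.

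### II.2. Notation and definitions

**II.2.1. Notation.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Vector inequalities are componentwise. For a symmetric matrix, $R\prec0$ and $R\preceq0$ mean negative definite and negative semidefinite. A technology is *linear-quadratic* if $h_n$ is affine and $f_n$ is a polynomial of degree at most two. It is then identified with its coefficients.

**II.2.2. Regular maxima.** Let $x$ be feasible, and let $y\ge0$ satisfy the Kuhn–Tucker conditions

$$y'[\mathbf 1-h(x)]=0,\qquad \nabla\ell_n(x_n)\le0,\qquad x_n'\nabla\ell_n(x_n)=0. \tag{4}$$

We use the following symbols.

- $I=\{m:y_m>0\}$.
- $A_n$ is the Jacobian of $h_n$ at $x_n$, with the rows outside $I$ replaced by zeros.
- $Q_n=-\nabla^2\ell_n(x_n)$.
- $C_n$ is the cone of $d\in\mathbb R^{K_n}$ with $d_j\ge0$ when $x_{nj}=0$, and $d_j=0$ when $\partial\ell_n/\partial x_{nj}<0$.

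The point $x$ is a *regular maximum* if, for some such $y$:

**(R1)** the columns of $(A_1,\dots,A_N)$ belonging to positive activities have rank $|I|$;

**(R2)** every exhausted commodity belongs to $I$;

**(R3)** $\sum_n d_n'Q_nd_n>0$ whenever $d_n\in C_n$, $\sum_nA_nd_n=0$ and $d\ne0$.

These are the conditions of [1, II.3.4] in multiplier form, without the preliminary deletion of redundant constraints allowed there. By the usual second-order sufficiency theorem [9, Theorem 12.6], (4) and (R3) alone make a feasible $x$ a strict local maximum.

An activity is *marginal* if $x_{nj}=0$ and $\partial\ell_n/\partial x_{nj}=0$. Marginal activities form the vector $x^{(21)}$ of [1]. A regular maximum with no marginal activity is *strictly regular*.

**II.2.3. Mechanisms.** A *mechanism* consists of a message space $\mathcal M$ and sets $X_n(\mu,e_n)\subset\mathbb R_+^{K_n}$, possibly empty. These are the activity vectors that manager $n$ accepts on hearing $\mu\in\mathcal M$. The pair $(\mu,x)$ is an *equilibrium* of $e$ if $x_n\in X_n(\mu,e_n)$ for every $n$. We then say that the mechanism *supports* $x$.

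The mechanism is *sound* if every supported $x$ is a feasible local maximum of (1).

It is *tame* if $\mathcal M$ and the sets

$$\{(\mu,e_n,x_n): e_n\text{ linear-quadratic},\ x_n\in X_n(\mu,e_n)\}$$

are definable in one o-minimal expansion of the real field. Semialgebraic sets are an example. By Wilkie's theorem [10], so are the sets defined by first-order formulas in polynomials and the exponential function. No continuity is required. The *dimension* of the mechanism is $\dim\mathcal M$.

### II.3. Strictly regular maxima

**II.3.1. Theorem 1.** *Put $r_n=\min(K_n,M)$, and number the managers so that $r_N$ is largest. Assume*

$$r_1+\dots+r_{N-1}\ge M, \tag{5}$$

*and let*

$$D=NM+\sum_{n=1}^{N-1}\Bigl[r_nM-\frac{r_n(r_n-1)}2\Bigr]. \tag{6}$$

*(a) Some sound tame mechanism of dimension $D$ supports every strictly regular maximum of every economy.*

*(b) Let a tame mechanism be sound on linear-quadratic economies. Suppose it has at least one equilibrium in each such economy that possesses a strictly regular maximum. Then its dimension is at least $D$.*

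**II.3.2. Proof of Theorem 1(a).** A message consists of:

- vectors $z_1,\dots,z_N\in\mathbb R^M$ with sum $\mathbf 1$;
- prices $y\ge0$;
- for each $n<N$, a subspace $V_n\subset\mathbb R^M$ of dimension at most $r_n$, and a quadratic form $q_n$ on $V_n$.

The pairs $(V,q)$ with $\dim V=r$ form a semialgebraic set of dimension

$$r(M-r)+r(r+1)/2=rM-r(r-1)/2.$$

This increases with $r$ for $r\le M$, so the message space has dimension $D$.

Each manager requires that

$$h_n(x_n)\le z_n,\quad y'[z_n-h_n(x_n)]=0,\quad\nabla\ell_n(x_n)\le0,\quad x_n'\nabla\ell_n(x_n)=0. \tag{7}$$

Manager $n<N$ also requires, for every $d\in C_n$,

$$A_nd\in V_n,\qquad d'Q_nd\ge q_n(A_nd),\quad\text{strictly if } d\ne0 \text{ and } A_nd=0. \tag{8}$$

Manager $N$ also requires

$$\sum_{n<N}q_n(v_n)+d'Q_Nd>0 \tag{9}$$

for every nonzero $(v_1,\dots,v_{N-1},d)$ with $v_n\in V_n$, $d\in C_N$ and $\sum v_n+A_Nd=0$. On linear-quadratic technologies these conditions are semialgebraic, by the Tarski–Seidenberg theorem.

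At an equilibrium, (7) gives feasibility and (4). Take $d$ as in (R3), and put $v_n=A_nd_n$. If $(v_1,\dots,v_{N-1},d_N)\neq0$, then (8) and (9) give $\sum d_n'Q_nd_n>0$. Otherwise some $d_n$ with $n<N$ is nonzero, and the strict part of (8) gives the same conclusion. The mechanism is therefore sound.

Conversely, at a strictly regular maximum each $C_n$ is a subspace. By (R3), $Q_n$ is positive definite on $C_n\cap\ker A_n$. Hence the minimum

$$q_n(v)=\min\{d'Q_nd:d\in C_n,\ A_nd=v\} \tag{10}$$

is attained and defines a quadratic form on $V_n=A_nC_n$. Use these forms and the multiplier $y$, and put $z_n=h_n(x_n)$ for $n<N$. Then (7) and (8) hold. Condition (9) follows from (R3), applied to the minimizers in (10). ∎

**II.3.3. Proof of Theorem 1(b).** Steps A and B construct economies with only one local maximum. Step C finds a $D$-dimensional set $U$ of limits of these economies. Steps D and E show that economies sharing a message cannot approach different points of $U$.

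We may suppose $K_n=r_n$. Any further activity can be made to use no commodities and to contribute $-x_{nj}$ to $f_n$. It is then zero, and not marginal, at every local maximum. Put $r=r_N$ and $L=\sum r_n$, so that $L\ge M+r$ by (5).

**A. The economies.** Let $A=(A_1,\dots,A_N)$, with $A_n$ of size $M\times r_n$. Let $P$ be block diagonal with symmetric blocks $P_n$ of order $r_n$. Write

$$R_n=A_nP_nA_n',\qquad R=\sum_nR_n=APA'.$$

Lemma 3 of Appendix 2 supplies $A^0$, $P^0$ and an $M\times r$ matrix $W$ such that $R^0W=0$ and the following hold at $(A^0,P^0)$.

1. $A$ has positive entries, and any $M$ of its columns are independent.
2. The first $r_n$ rows of $A_n$ form a nonsingular matrix, and $A_n'W$ has rank $r_n$.
3. $P$ is nonsingular and has exactly $M$ negative eigenvalues.
4. $R$ is negative definite on the orthogonal complement of the range of $W$.

Consider parameters $\theta=(y,(\xi_n,z_n,A_n,P_n)_{n\le N})$ with $\sum z_n=\mathbf 1$. For a constant $\kappa>0$ to be chosen, define $e(\theta)$ by

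$$\begin{aligned}h_n(x_n)&=z_n+A_n(x_n-\xi_n),\\ f_n(x_n)&=y'h_n(x_n)-\tfrac\kappa2(x_n-\xi_n)'P_n^{-1}(x_n-\xi_n).\end{aligned} \tag{11}$$

Let $\theta^0$ have the matrices $A^0,P^0$, prices $y=\mathbf 1$, shares $z_n=\mathbf 1/N$, and a positive $\xi^0$ so small that every $h_n(0)$ is positive.

Choose a closed ball $\mathcal O$ about $\theta^0$ on which properties 1–4 persist and $y$, $\xi$ and all $h_n(0)$ stay positive. Each $P_n$ has constant inertia on $\mathcal O$. Put

$$\mathcal O^-=\{\theta\in\mathcal O:R\prec0\}.$$

**B. For small $\kappa$ and all $\theta\in\mathcal O^-$, the point $\xi$ is a strictly regular maximum and the only local maximum of $e(\theta)$.**

At $\xi$ all activities and prices are positive, $h=\mathbf 1$, and $\nabla\ell_n=0$. Property 1 gives (R1). Lemma 2(a) of Appendix 2 shows that $P^{-1}$ is positive definite on $\ker A$, which is (R3).

Let $\xi+d$ be feasible, with $d\ne0$. Then $Ad\le0$. Since $A$ is positive and $\xi+d\ge0$, the vector $d$ is bounded uniformly on $\mathcal O$. Let $d_0$ be its orthogonal projection on $\ker A$. Then $|d-d_0|$ is at most a uniform multiple of $|Ad|$. There is thus a constant $c>0$, depending only on $\mathcal O$, with

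$$y'Ad\le-|Ad|/c,\qquad d'P^{-1}d\ge d_0'P^{-1}d_0-c|Ad|.$$

Fix $\kappa<c^{-2}$. The derivative of $f(\xi+td)$ at $t=1$ is

$$y'Ad-\kappa d'P^{-1}d\le-(c^{-1}-\kappa c)|Ad|-\kappa d_0'P^{-1}d_0<0.$$

Moving from $\xi+d$ toward $\xi$ is feasible and raises $f$. So $\xi+d$ is not a local maximum.

**C. The set $U$.** Fix $\xi=\xi^0$. For $n<N$, fix the first $r_n$ rows of $A_n$ at their values in $A_n^0$. Take as free coordinates

$$y;\qquad z_n,\ P_n,\ \text{and the last }M-r_n\text{ rows of }A_n\quad(n<N).$$

There are exactly $D$ of them. They determine $z_N$ and the matrix $G=-\sum_{n<N}R_n$. With the constant matrix $S=(P_N^0A_N^{0\prime}W)^{-1}$, put

$$A_N=GWS,\qquad P_N=(S'W'GWS)^{-1}. \tag{12}$$

At $\theta^0$ we have $GW=R_N^0W=A_N^0S^{-1}$. Hence $GWS=A_N^0$ and $S'W'GWS=(P_N^0)^{-1}$ there. Thus (12) is defined near the base point and reproduces $\theta^0$ at it.

Let the free coordinates range over a small closed cube about their base values. We obtain a compact semialgebraic set $U$ of dimension $D$ in the interior of $\mathcal O$.

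By (12), $R_NW=GW$. Together with property 4, this gives

$$RW=0,\qquad R\preceq0\qquad\text{on }U. \tag{13}$$

Subtracting a small positive multiple of the identity from $P$ subtracts the same multiple of $AA'$ from $R$. Therefore $U$ lies in the closure of the interior of $\mathcal O^-$.

**D. Exchange of managers.** Let $\mathcal E$ be the definable set of pairs $(\mu,\theta)$ such that $\theta\in\mathcal O^-$ and $(\mu,\xi)$ is an equilibrium of $e(\theta)$. By B and the hypotheses, every $\theta\in\mathcal O^-$ occurs in $\mathcal E$.

Suppose $(\mu,\theta)$ and $(\mu,\tilde\theta)$ both belong to $\mathcal E$. In $e(\theta)$, replace the technology and activity vector of manager $n$ by those from $\tilde\theta$. Mark the resulting quantities by a circumflex. Every manager still accepts $\mu$, so $\hat\xi$ is a feasible local maximum of the new economy.

Feasibility gives $\tilde z_n\le z_n$. Interchanging $\theta$ and $\tilde\theta$, we obtain $\tilde z_n=z_n$.

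If $\hat Ad=0$, then $\hat\xi+td$ is feasible for small $t$ of either sign. The first derivative of the objective along this line must vanish, so

$$(\tilde y-y)'\tilde A_nd_n=0.$$

The other managers have $L-r_n\ge M$ columns, which span $\mathbb R^M$. Hence $d_n$ is arbitrary, and $\tilde A_n'(\tilde y-y)=0$. Since this holds for every $n$, we have $\tilde y=y$.

The second derivative along the line must be nonpositive. Thus $\hat P^{-1}$ is positive semidefinite on $\ker\hat A$. The matrix $\hat P$ has exactly $M$ negative eigenvalues, so Lemma 2(b) gives $\hat A\hat P\hat A'\preceq0$. With the symmetric conclusion, we have for every $n$

$$R+\tilde R_n-R_n\preceq0,\qquad\tilde R+R_n-\tilde R_n\preceq0. \tag{14}$$

**E. Passage to the limit.** Let $(\mu_k,\theta_k)$ and $(\mu_k,\tilde\theta_k)$ lie in $\mathcal E$, with $\theta_k\to u\in U$ and $\tilde\theta_k\to\tilde u\in U$. The limits have the same $y$ and $z$, and they satisfy (13) and (14).

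Let $w$ be in the range of $W$. The two inequalities (14) give $w'(\tilde R_n-R_n)w=0$. So the form of the negative semidefinite matrix $R+\tilde R_n-R_n$ vanishes at $w$, and $w$ lies in its kernel. Therefore

$$\tilde R_nW=R_nW\qquad\text{for every }n. \tag{15}$$

By properties 2 and 3, the range of $R_nW=A_nP_n(A_n'W)$ is that of $A_n$. For $n<N$, the matrices $A_n$ and $\tilde A_n$ thus have the same range and the same nonsingular upper block, so they are equal. Since $A_n$ is injective and $A_n'W$ is surjective, (15) now gives $P_n=\tilde P_n$.

All free coordinates agree, so $u=\tilde u$. Lemma 1 of Appendix 1 yields $\dim\mathcal M\ge\dim U=D$. ∎

*Note 1.* If all $K_n\le M$, part (b) remains true when equilibria are required only on a dense subset of the linear-quadratic economies having a strictly regular maximum. Adjoin additive constants in the $f_n$ to $\theta$, and fix them at zero on $U$. By B, the map $\theta\mapsto e(\theta)$ is then a continuous injection on $\mathcal O^-$, between spaces of equal dimension. It is therefore open on the interior. So $U$ still lies in the closure of the parameters occurring in $\mathcal E$, which is all that Lemma 1 needs.

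*Note 2.* Tameness cannot simply be omitted. For fixed cones $C_n$, condition (R3) is open in $(A_n,Q_n)_n$. A message may consist of $(z,y)$, the cones, and one rational box for each $(A_n,Q_n)$, chosen so that (R3) holds throughout the product of the boxes. Countably many copies of an $NM$-dimensional set therefore suffice. This hides the extra information in a discrete index, whose cost is the subject of Theorem 3.

### II.4. Marginal activities

**II.4.1. Theorem 2.** *Consider sound tame mechanisms that support every regular maximum.*

*(a) If every $K_n=1$, their least dimension, for all $N\ge2$ and $M\ge1$, is*

$$(N-1)M+N\min(M,N-1).$$

*(b) If $N=M=2$, $K_1=K+2$ and $K_2=K$, with $K\ge2$, their dimension is at least $K$.*

*Note.* In (b), the strictly regular maxima alone need dimension 7 for every $K$, by Theorem 1.

**II.4.2. Proof of Theorem 2(a).**

**A. Upper bound.** Use the mechanism of II.3.2, allowing $V_n$ to be a half-line as well. Require that $V_n\subset\mathbb R^I$ and $|I|\le N-1$. The messages with a given $I$ have dimension $(N-1)M+N|I|$.

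The proof of soundness is unchanged. Each $C_n$ is a line, a half-line or a point, so (10) again supplies the required forms. All regular maxima with $|I|\le N-1$ are thus supported.

By (R1), the only remaining case is $|I|=N\le M$, with all activities positive. For it, add messages consisting of $z$, the set $I$, and unit vectors $(\alpha_n,a_n)\in\mathbb R\times\mathbb R^I$ for $n<N$. These have dimension $(N-1)M+(N-1)N$. The managers check the following.

- Every manager checks $h_n(x_n)\le z_n$, with equality on $I$.
- Manager $n<N$ checks that the derivative of $(f_n,(h_n)_I)$ is a positive multiple of $(\alpha_n,a_n)$.
- Manager $N$, whose corresponding derivative we call $(\alpha_N,a_N)$, checks that the $N$ equations $y'a_n=\alpha_n$ have a unique solution in $\mathbb R^I$ and that it is positive.

These checks imply feasibility and (4), and they make (R3) vacuous. They can be met at every regular maximum with $|I|=N$.

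**B. Lower bound.** For $N>M$ this is Theorem 1(b). For $N\le M$, carry out II.3.3 with the first $N-1$ commodities. Let manager $n$ use a constant vector $c_n$ of the other $M-N+1$ commodities.

Adjoin the $c_n$ to $\theta$. Require $\sum c_n<\mathbf 1$ in $\mathcal O^-$, and multiply $U$ by a closed cube in the affine space $\sum c_n=\mathbf 1$.

Feasibility after an exchange gives $\tilde c_n+\sum_{j\ne n}c_j\le\mathbf 1$. In the limit this gives $\tilde c_n\le c_n$, and equality follows by symmetry. The new constraints do not involve $x$, so the rest of the proof is unaffected. The enlarged $U$ has dimension

$$(2N-1)(N-1)+(N-1)(M-N+1)=(N-1)(M+N).\qquad∎$$

**II.4.3. Proof of Theorem 2(b).** Choose distinct unit vectors $a_1,\dots,a_K\in\mathbb R^2$ with $a_i'a_j\ge3/4$. For sufficiently small $\delta\in(0,\frac12]$, every $u\in[1,1+\delta]^K$ satisfies

$$u_j/2\le u_ia_i'a_j\le u_j\qquad\text{for all }i,j. \tag{16}$$

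Manager 1 chooses $(s,v)\in\mathbb R_+^K\times\mathbb R_+^2$. Manager 2, a supplier of commodities, chooses $t\in\mathbb R_+^K$. For $0<\varepsilon<1$, put

$$\begin{aligned}h_1&=v+\sum s_ja_j,&f_1&=\mathbf 1'h_1-\Bigl(\sum u_js_j\Bigr)^2-\frac4\varepsilon|v-\mathbf 1|^2,\\h_2&=-\sum t_ja_j,&f_2&=\mathbf 1'h_2+(1-\varepsilon)\sum u_j^2t_j^2.\end{aligned}$$

The point $s=t=0$, $v=\mathbf 1$ satisfies (4), (R1) and (R2) with $y=\mathbf 1$. To check (R3), take a variation $(s,b,t)$ with $s,t\ge0$ and

$$b+\sum s_ja_j=\sum t_ja_j. \tag{17}$$

Put $\sigma=\sum u_js_j$ and $\tau=(\sum u_j^2t_j^2)^{1/2}$. Let $i$ maximize $u_it_i$. Then

$$\tau\le u_it_i+\tfrac12\sum_{j\ne i}u_jt_j\le\sigma+2|b|.$$

The first inequality follows on squaring. The second follows from (16), on multiplying (17) by $u_ia_i'$.

By Cauchy's inequality, $\tau^2\le(1+\varepsilon)(\sigma^2+4|b|^2/\varepsilon)$. Half the form in (R3) is therefore

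$$\sigma^2+4|b|^2/\varepsilon-(1-\varepsilon)\tau^2\ge\varepsilon^2(\sigma^2+4|b|^2/\varepsilon).$$

The right side vanishes only if $s=0$ and $b=0$, which forces $t=0$. So the point is a regular maximum, and the mechanism supports it.

Suppose one message supports it for both $(u,\varepsilon)$ and $(\tilde u,\tilde\varepsilon)$. Combine manager 1 of the first economy with manager 2 of the second. Raising $s_j$ and $t_j$ equally is feasible, so soundness gives $(1-\tilde\varepsilon)\tilde u_j^2\le u_j^2$. Symmetrically, $(1-\varepsilon)u_j^2\le\tilde u_j^2$.

As $\varepsilon,\tilde\varepsilon\to0$, the limits of $u$ and $\tilde u$ must coincide. Apply Lemma 1 with $\theta=(u,\varepsilon)$ and $U=[1,1+\delta]^K\times\{0\}$. ∎

### II.5. Arbitrary mechanisms

**II.5.1.** The preceding lower bounds use nearly degenerate maxima. We now fix the allocation and the prices, and stay far from degeneracy.

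Let managers $1,\dots,N$ have $K\le M$ activities each, and private $M\times K$ matrices $B_n$. Add a manager 0 with $M$ activities and a known technology with increasing returns. This manager could equally be divided into $M$ managers with one activity each. Put

$$\begin{aligned}h_0&=x_0,&f_0&=\mathbf 1'h_0+\tfrac12|x_0-\mathbf 1|^2,\\h_n&=B_n(x_n-\mathbf 1),&f_n&=\mathbf 1'h_n-\tfrac12|x_n-\mathbf 1|^2.\end{aligned} \tag{18}$$

Write $B=(B_1,\dots,B_N)$. The point $x=\mathbf 1$ satisfies (4) with $y=\mathbf 1$. Along a variation $(d_0,d)$ with $d_0=-Bd$, the objective changes by $\frac12(|Bd|^2-|d|^2)$. The point is thus a strictly regular maximum if $\|B\|<1$, and it is not a local maximum if $\|B\|>1$.

When $\|B\|\le1/4$, the fixed exponents $\eta_m=2$ already suffice in (3). With $y_m=1/3$, the Hessian form of $\phi_\eta$ at $x=\mathbf 1$ is

$$|d_0|^2-|d|^2-2|d_0+Bd|^2\le-\tfrac12(|d_0|^2+|d|^2),$$

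because $|d_0|^2\le\frac43|d_0+Bd|^2+4|Bd|^2$.

**II.5.2. Theorem 3.** *Consider all mechanisms, tame or not, that are sound on the economies (18) and support $x=\mathbf 1$ whenever $\|B\|\le1/4$. Let $\chi$ be their least number of messages. Then*

$$\left|\frac{\log_2\chi}{NKM}-\frac12\log_2\frac{NM}{NK+M}\right|\le6. \tag{19}$$

*Note.* For $K=1$ and $N\ge M$, the cost is $NM(\frac12\log_2M+O(1))$ bits. For $K=M$ and $N,M\ge2^{15}$, it is at least $2^{-16}NM^2$ bits. To see the latter, let only the first $\lfloor2^{-15}M\rfloor$ columns of each $B_n$ be nonzero, and apply (19) with that number in place of $K$.

**II.5.3. Proof of Theorem 3.** Put $\Delta=NKM$ and $\Lambda=NM/(NK+M)$.

**A. Volumes.** Let $v_k$ be the volume of the Euclidean unit ball in $\mathbb R^k$, so that $v_k^{1/k}\le\sqrt{2\pi e/k}$. Let $\beta(p,q)$ be the volume of the set of $p\times q$ matrices of operator norm at most one. We need the standard estimate

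$$\frac{0.4}{\sqrt{p+q}}\le\beta(p,q)^{1/(pq)}\le\frac6{\sqrt{p+q}}. \tag{20}$$

The upper bound holds because this set lies in the Euclidean ball of radius $\sqrt{\min(p,q)}$.

For the lower bound, a matrix of independent standard normal entries has expected norm at most $\sqrt p+\sqrt q$ [11, Theorem II.13]. Its norm is therefore at most $\sqrt{8(p+q)}$ with probability at least $1/2$. Its density is at most $(2\pi)^{-pq/2}$. Hence $\beta(p,q)\,[8(p+q)]^{pq/2}\ge\frac12(2\pi)^{pq/2}$, which gives (20).

**B. Lower bound.** Fix a message that supports $\mathbf 1$ in some economy. Let $S_n$ be the set of $B_n$ for which manager $n$ accepts $x_n=\mathbf 1$ under this message. Soundness gives $\|B\|\le1$ on $S_1\times\dots\times S_N$.

Put $\rho_n(w)=\sup_{B_n\in S_n}|B_n'w|$. The blocks can be chosen independently, so

$$\sum_n\rho_n(w)^2\le1\qquad\text{for }|w|=1.$$

If $m_n$ is the mean of $\rho_n$ on the unit sphere, then $\sum m_n^2\le1$. Consequently $\prod m_n\le N^{-N/2}$.

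Let $H_n$ be the closed convex hull of all columns of members of $S_n$ and their negatives. Its support function is at most $\rho_n$. Urysohn's inequality [12, Chapter 1] says that a compact convex set in $\mathbb R^M$ whose support function has spherical mean $m$ has volume at most $v_Mm^M$. So $\prod S_n$ lies in the set $\prod H_n^K$, of volume at most $v_M^{NK}N^{-\Delta/2}$.

The sets so obtained cover $\{\|B\|\le1/4\}$. By (20),

$$\chi^{1/\Delta}\ge\frac14\cdot\frac{0.4}{\sqrt{NK+M}}\cdot\sqrt{\frac{NM}{2\pi e}}\ge\frac{\sqrt\Lambda}{42}.$$

**C. Upper bound.** The norm $\nu(B)=\sqrt N\max_n\|B_n\|$ satisfies $\|B\|\le\nu(B)$. Take as messages a maximal subset of $\{\|B\|\le1/4\}$ whose points are more than $1/2$ apart in $\nu$.

On hearing $B^*$, manager $n\ge1$ accepts only $x_n=\mathbf 1$, and does so when $\sqrt N\|B_n-B_n^*\|\le1/2$. Manager 0 accepts only $x_0=\mathbf 1$. Acceptance by all implies $\|B\|\le3/4$, so the mechanism is sound. By maximality, it supports $\mathbf 1$ whenever $\|B\|\le1/4$.

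The $\nu$-balls of radius $1/4$ about the messages are disjoint and lie in $\{\|B\|\le1/2\}$. Hence

$$\chi\,(4\sqrt N)^{-\Delta}\beta(M,K)^N\le2^{-\Delta}\beta(M,NK).$$

By (20) and $K\le M$, this gives $\chi^{1/\Delta}\le43\sqrt\Lambda$. Since $43<2^6$, (19) follows. ∎

## III. Consequences for Games and for Economic Organization

**III.1. Game interpretation.** The two-person game with payoff (3) has two useful properties. For every admissible $\eta$, its local saddle-points are local constrained maxima. For suitable $\eta$, a given regular maximum is a local saddle-point. Theorem 1 limits the extent to which both properties can survive decentralization.

Consider any game in which manager $n$ chooses $x_n$ and buys $z_n=h_n(x_n)$. As in [1], let the custodians be in equilibrium exactly when

$$y\ge0,\qquad\sum z_n\le\mathbf 1,\qquad y'\Bigl(\mathbf 1-\sum z_n\Bigr)=0. \tag{21}$$

The payoff of manager $n$ may depend on $e_n$, $x_n$, all purchases, $y$, and a parameter $\eta$ from a definable subset of $\mathbb R^k$. Assume that the payoffs are definable on linear-quadratic technologies, all in one o-minimal structure. A *local equilibrium* is a solution of (21) at which each manager is at a local best reply.

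**Corollary.** *Assume (5), and consider linear-quadratic economies. Suppose that, for every $\eta$, every local equilibrium of such a game is a local maximum of (1). Suppose also that every economy with a strictly regular maximum has a local equilibrium for some $\eta$. Then*

$$k\ge D-NM\ge(N-1)M.$$

*Proof.* Take $(z,y,\eta)$, subject to (21), as the message. These messages have dimension at most $NM+k$. Let manager $n$ accept $x_n$ if $h_n(x_n)=z_n$ and $x_n$ is a local best reply. This is a tame mechanism, and Theorem 1(b) applies. ∎

The modified Lagrangian has $k=M$ parameters. They may be any nonnegative real numbers when purchases are positive, as they are in (11). Thus, for $N\ge3$ and under (5), no definable way of dividing its terms among the managers retains both properties.

**III.2. Economic interpretation.** Suppose a manager's activities and all prices are positive, and $Q_n$ is nonsingular. Differentiating the first-order conditions gives $dz_n=-A_nQ_n^{-1}A_n'\,dy$. The pair $(V_n,q_n)$ in (10) carries the same information as this substitution matrix. Matrices of the same form are exchanged in some second-order decomposition methods [13]. Under (5), Theorem 1 shows that no tame mechanism verifies strictly regular maxima more cheaply than by disclosing $N-1$ of them together with prices and quantities.

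Our bounds concern what the participants can check from an equilibrium message. They do not apply to randomized tests that may err, or to processes that single out local optima by their stability, such as the one described by Koyama [14]. We have not determined the exact dimension when (5) fails and some manager has several activities.

## Appendix 1

We use three facts about an o-minimal expansion of the real field [15, Chapters 4 and 6].

- A definable family of nonempty sets has a definable selection.
- A definable map does not raise dimension.
- $\dim(\overline Z\setminus Z)<\dim Z$ for every nonempty definable set $Z$.

The last is the usual means of bounding the dimension of limits of a definable family.

**Lemma 1.** *Let $\mathcal M$, $\mathcal E\subset\mathcal M\times\mathbb R^p$ and $U\subset\mathbb R^p$ be definable, with $U$ compact and nonempty. Assume:*

*(i) every point of $U$ is a limit of points $\theta$ that occur in $\mathcal E$;*

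*(ii) if $(\mu_k,\theta_k),(\mu_k,\tilde\theta_k)\in\mathcal E$, with $\theta_k\to u\in U$ and $\tilde\theta_k\to\tilde u\in U$, then $u=\tilde u$.*

*Then $\dim\mathcal M\ge\dim U$.*

*Proof.* For $\varepsilon>0$, let

$$\Gamma(\mu,\varepsilon)=\{u\in U:|\theta-u|<\varepsilon\text{ for some }\theta\text{ with }(\mu,\theta)\in\mathcal E\}.$$

Select $s(\mu,\varepsilon)\in\Gamma(\mu,\varepsilon)$ definably wherever this set is nonempty. Let $Z$ be the set of all pairs $(\varepsilon,s(\mu,\varepsilon))$. Then $\dim Z\le\dim\mathcal M+1$.

Fix $u\in U$. By (i), choose $(\mu_k,\theta_k)\in\mathcal E$ with $\theta_k\to u$, and put $\varepsilon_k=|\theta_k-u|+1/k$. Then $u_k=s(\mu_k,\varepsilon_k)$ is defined. It lies within $\varepsilon_k$ of some $\tilde\theta_k$ with $(\mu_k,\tilde\theta_k)\in\mathcal E$.

Along a subsequence, $u_k$ converges in $U$, and $\tilde\theta_k$ has the same limit. By (ii), that limit is $u$. Thus $\{0\}\times U\subset\overline Z\setminus Z$, and $\dim U<\dim Z\le\dim\mathcal M+1$. ∎

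## Appendix 2

The first lemma below is a form of the classical inertia test for constrained definiteness; see [16].

**Lemma 2.** *Let $P$ be symmetric and nonsingular of order $L$, with exactly $M$ negative eigenvalues. Let $A$ be $M\times L$.*

*(a) If $APA'\prec0$, then $P^{-1}$ is positive definite on $\ker A$.*

*(b) If $P^{-1}$ is positive semidefinite on $\ker A$, then $APA'\preceq0$.*

*Proof.* With respect to the form $P^{-1}$, the orthogonal complement of the range of $PA'$ is $\ker A$. The value of the form at $PA'w$ is $w'APA'w$.

In (a), that range is a negative definite subspace of dimension $M$. Sylvester's law of inertia makes its complement positive definite.

In (b), suppose $w'APA'w>0$. Then $PA'w\notin\ker A$, and the form is nonnegative on $\ker A\oplus\mathbb R\,PA'w$. This space has dimension at least $L-M+1$. It must therefore meet an $M$-dimensional negative definite subspace nontrivially, a contradiction. ∎

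**Lemma 3.** *Let $1\le r_n\le r\le M$ and $L=\sum r_n\ge M+r$. There are $A^0$, a diagonal $P^0$, and an $M\times r$ matrix $W$ satisfying properties 1–4 of II.3.3.A, with $R^0W=0$.*

*Proof.* Put $T=L+M-r\ge2M$. We first find nonzero weights $g_1,\dots,g_T$, exactly $M$ of them negative, such that

$$\sum_{j=1}^Tg_jp(j)=0\qquad\text{for every polynomial }p\text{ of degree at most }2M-2. \tag{22}$$

On the first $2M$ nodes, the finite-difference weights $(-1)^j\binom{2M-1}{j-1}$ have these properties. Give any further nodes a small positive weight. Then restore (22) by adjusting $g_1,\dots,g_{2M-1}$, which is possible because the Vandermonde matrix is nonsingular. If the new weights are small enough, no sign changes.

Set aside a set $J$ of $M-r$ nodes of positive weight. For each of the other $L$ nodes $j$, give $A^0$ the column $(1,j,\dots,j^{M-1})'$, and give $P^0$ the diagonal entry $g_j$. Divide the columns into blocks of sizes $r_n$. Properties 1 and 3 hold, as does the first part of property 2.

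Identify $w\in\mathbb R^M$ with the polynomial $p_w$ having these coefficients. By (22),

$$w'R^0w=\sum_{j\notin J}g_jp_w(j)^2=-\sum_{j\in J}g_jp_w(j)^2.$$

Thus $R^0\preceq0$. Its kernel consists of the polynomials $q(t)\prod_{j\in J}(t-j)$ with $\deg q<r$. Let the columns of $W$ be a basis of this kernel. Then $R^0W=0$, and property 4 holds.

Finally, these polynomials take arbitrary values at any $r_n\le r$ nodes outside $J$. Hence $A_n^{0\prime}W$ has rank $r_n$. ∎

## References

[1] K. J. Arrow and L. Hurwicz, *Reduction of constrained maxima to saddle-point problems*, RAND P-706 (1955); Proc. Third Berkeley Symposium, vol. 5 (1956), 1–20.

[2] L. Hurwicz, On the dimensional requirements of informationally decentralized Pareto-satisfactory processes, in *Studies in Resource Allocation Processes*, Cambridge University Press, 1977.

[3] K. Mount and S. Reiter, The informational size of message spaces, *J. Economic Theory* 8 (1974), 161–192.

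[4] X. Calsamiglia, Decentralized resource allocation and increasing returns, *J. Economic Theory* 14 (1977), 263–283.

[5] L. Hurwicz and S. Reiter, *Designing Economic Mechanisms*, Cambridge University Press, 2006.

[6] D. Grigoriev, Probabilistic communication complexity over the reals, arXiv:0710.2732.

[7] M. Blanc, P. Dwivedi, M. R. D. Hansen, N. Limaye and M. Mahajan, Tight lower bounds for algebraic communication and applications, arXiv:2609.17082.

[8] Y. Zhang, M. J. Wainwright and M. I. Jordan, Distributed estimation of generalized matrix rank: efficient algorithms and lower bounds, arXiv:1502.01403.

[9] J. Nocedal and S. J. Wright, *Numerical Optimization*, 2nd ed., Springer, 2006.

[10] A. J. Wilkie, Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function, *J. Amer. Math. Soc.* 9 (1996), 1051–1094.

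[11] K. R. Davidson and S. J. Szarek, Local operator theory, random matrices and Banach spaces, in *Handbook of the Geometry of Banach Spaces*, vol. 1, North-Holland, 2001.

[12] G. Pisier, *The Volume of Convex Bodies and Banach Space Geometry*, Cambridge University Press, 1989.

[13] A. Engelmann, Y. Jiang, B. Houska and T. Faulwasser, Decomposition of non-convex optimization via bi-level distributed ALADIN, arXiv:1903.11280.

[14] K. Koyama, Basic problems of economies with increasing returns (in Japanese), *Keizaigaku Kenkyu* (Hokkaido University) 40(2) (1990), 24–37.

[15] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998.

[16] Y. Chabrillac and J.-P. Crouzeix, Definiteness and semidefiniteness of quadratic forms revisited, *Linear Algebra Appl.* 63 (1984), 283–292.
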